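# A Square-Root Law for Norm-Based Layer Selection in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective layer fine-tuning, each client of a federated system trains at most $R$ of the $L$ layers of a model. The server assigns layers after seeing the clients' layer-wise gradient norms, and averages each layer over the clients that trained it. We ask how far the best use of these norms can reduce the worst-case error of the aggregated update. We prove that an unbiased, client-specific assignment is worth at most as much as raising the budget from $R$ to $\sqrt{RL}$, and that this bound is sharp. When each layer's gradient is spread over many clients, no strategy, biased or not, is asymptotically better than choosing the clients of each layer uniformly at random. For equal data sizes and budgets, we also determine the optimal risk for every norm matrix up to universal constants. Our unbiased strategy performs importance sampling without importance weights: a client with a large gradient is selected more often, but always in a larger group.

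## 1 Introduction

Federated learning (FL) allows a foundation model to be adapted to data that stays on the clients. Since few clients can train every layer, it is natural to give each of them a few layers. Sun et al. (2024) study this scheme when the layers may differ across clients and epochs. They bound its convergence in terms of the error between the aggregated update and the global gradient. Their server collects layer-wise gradient norms and solves an integer program, Problem (P1), which rewards large local norms and penalizes disagreement between clients.

The aggregation rule makes these norms difficult to use. Each layer is averaged over the clients that trained it, with no correction for how they were chosen. Favoring a client therefore appears to bias the update toward that client. This raises a question: *under this aggregation rule, how much can any strategy gain by adapting to the norms and resources of individual clients?*

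Our answer has three parts.

- **A sharp limit.** For arbitrary norms, data sizes and budgets, unbiased client-specific selection is worth at most an increase of the average budget from $R$ to $\sqrt{RL}$. We identify how the gain decreases as more clients share a layer's gradient. We also show that a fixed fraction of weak clients can remove nearly all the benefit of the other clients' budgets.
- **An optimal strategy for every norm matrix.** For equal data sizes and budgets, a convex program gives the optimal unbiased risk up to constants, and a polynomial-time rounding attains it. For sparse gradients we obtain the exact asymptotic risk. It is governed by the $\ell_{4/3}$ norm, with selection probabilities proportional to the $2/3$ power of the gradient norms.
- **A reversal when bias is allowed.** An order-optimal strategy then withholds each layer from the clients whose gradients on that layer are largest.

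## 2 Related Works

Averaging a parameter over the clients that trained it is common in partial-model FL (Diao et al., 2021; Zhou et al., 2023; Dabaja & El-Azouzi, 2026). Sun et al. (2024) and Saha et al. (2024) select layers from client-reported scores, while Deng et al. (2025) analyze random and rolling masks. These works give convergence bounds or particular selection rules, rather than a limit on all rules that use the reports.

With inverse-probability weights (Horvitz & Thompson, 1952), the use of norms is well understood. Wangni et al. (2018) and Chen et al. (2022) obtain probabilities proportional to the norms, capped at one. In survey sampling, Neyman (1934) allocates sample sizes across strata, and Cheng & Li (1983) study minimax designs. Midzuno (1951) makes a ratio estimator unbiased by drawing a sample with probability proportional to its total size, a principle that our strategy also uses. Wang & Li (2026) prove sharp covariance bounds for unbiased sparse weights that sum to one, and compare them with fixed-size equal-weight designs.

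In our problem the selected set determines the weights, so the freedom lies in its random size. The layers must also share every client's budget in every outcome. To our knowledge, the resulting optimal risk has not been studied. Our constructions use rounding ideas of Shmoys & Tardos (1993) and Gandhi et al. (2006).

## 3 Problem Formulation

**Federated learning.** Consider one epoch with $N$ participating clients and one local step. Client $i$ has relative data size $\alpha_i>0$, where $\sum_i\alpha_i=1$, and gradient $g_{il}$ on layer $l$. The target update on that layer is $\bar g_l=\sum_i\alpha_i g_{il}$. The server sees the norms $r_{il}=\|g_{il}\|$. We write
$$
a_{il}=\alpha_i r_{il},\qquad Q_l=\sum_i a_{il}^2,\qquad Q=\sum_l Q_l,\qquad q_{il}=a_{il}^2/Q_l,
$$
and assume $Q_l>0$ for every layer.

**Selective layer fine-tuning.** The server chooses a set $S_l$ of clients for each layer. Client $i$ may belong to at most $R_i\in\{1,\dots,L\}$ of these sets. As in Sun et al. (2024), the weights and the update error are
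$$
w_{il}=\frac{\alpha_i\mathbf 1\{i\in S_l\}}{\sum_{j\in S_l}\alpha_j},
\qquad
\mathcal E=\sum_l\Big\|\sum_i w_{il}g_{il}-\bar g_l\Big\|^2,
$$
with $w_{il}=0$ if $S_l$ is empty. For exact gradients and full participation, $\mathcal E$ is their error term $\mathcal E_t$.

**Designs and risk.** A *design* is a probability distribution on feasible tuples $(S_1,\dots,S_L)$, chosen with knowledge of the norms. It is *unbiased* if $\mathbb E w_{il}=\alpha_i$ for all $i,l$. Its *risk* is
$$
\mathcal V=Q+\sup_{\|g_{il}\|=r_{il}}\mathbb E[\mathcal E].
$$
Let $\mathcal V^*$ and $\mathcal V^*_{\rm unb}$ be the infima over all designs and over unbiased designs.

The constant $Q$ simplifies the formulas and does not change the ranking of designs. Constant-factor statements also hold without it whenever the optimal risk is at least $2Q$.

## 4 How Much Can Client-Specific Selection Help?

We first explain why unbiasedness matters: without it, the expected update can move the model away from a stationary point.

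**Proposition 4.1.** *Suppose the participants have equal data sizes and are drawn independently from a population. Consider a strategy that maps the reported norms and budgets to a design, treats client labels symmetrically, and updates every layer. Suppose its expected update is zero for every finitely supported population with mean gradient zero. Then its design is unbiased whenever all reported norms are positive.*

With equal data sizes and a fixed group size $|S_l|$, unbiasedness forces all clients to have the same selection probability. Favoring a client without bias therefore requires random group sizes. All proofs are given in Appendix A.

### 4.1 Theoretical Analysis

The following assumption is used only where it is stated.

**Assumption 4.2** (Identical sizes and resources). $\alpha_i=1/N$ and $R_i=R$ for all $i$.

Our reference point is Neyman's allocation of a budget $B$ across layers:
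$$
\Phi(B)=\min\Big\{\sum_l \frac{Q_l}{p_l}:\ 0<p_l\le1,\ \sum_l p_l\le B\Big\}.
$$
This function is convex and nonincreasing on $(0,\infty)$. If all $Q_l$ are equal, then $\Phi(B)=QL/B$ for $B\le L$.

**Lemma 4.3** (Client-blind design). *Under Assumption 4.2 with $NR>L$, there is a design in which each $S_l$ is a uniform subset of fixed size and*
$$
\mathcal V\le\frac N{N-1}\,\Phi(R-L/N).
$$

This design is unbiased and uses only the layer totals $Q_l$. To measure the value of the individual reports, define $B_k(R)$, for $k>0$, as the positive root of
$$
B^2=R\Big(B+\frac{L-B}{k}\Big). \tag{1}
$$
Thus $B_1(R)=\sqrt{RL}$, and $B_k(R)\to R$ as $k\to\infty$.

**Theorem 4.4** (Square-root law).

*(a) Let $R=\sum_i\alpha_iR_i$, and suppose $q_{il}\le1/k$ for all $i,l$. Every unbiased design has $\mathcal V\ge\Phi(B_k(R))$. In particular, for all norms, data sizes and budgets,*
$$
\mathcal V^*_{\rm unb}\ \ge\ \Phi\big(\sqrt{RL}\big).
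$$

*(b) The bound is sharp. Under Assumption 4.2, let $B=B_k(R)$, and suppose that $k$, $RL/B$ and $1+(k-1)B/L$ are integers. Give each layer its own team of $k$ clients with norm one on that layer, and set all other norms to zero. Then $\mathcal V^*_{\rm unb}/\Phi(B)\to1$ as $N\to\infty$.*

*(c) Suppose $\alpha_i=1/N$ and $r_{il}$ does not depend on $i$. If $\phi N\ge1$ clients have budget at most $R$, then every unbiased design has $\mathcal V\ge\Phi(B_{4\phi^2N}(R))$, whatever the other budgets are.*

For $k=1$, the condition in (b) is simply that $\sqrt{RL}$ is an integer. The next theorem shows that bias does not restore the gain when $k$ is large.

**Theorem 4.5.** *Suppose $q_{il}\le1/k$ for all $i,l$. Let $\nu$ be either $\alpha$ or a probability vector with $k\nu_i^2\le q_{il}$ for all $i,l$. Put $R_\nu=\sum_i\nu_iR_i$. Then every design, biased or not, satisfies*
$$
\mathcal V\ \ge\ \Phi\Big(\big(\sqrt{R_\nu}+6\sqrt{L/k}\,\big)^2\Big).
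$$

**Corollary 4.6.** *Fix $L$, $R$ and the ratios $Q_l/Q$, and let $\alpha_i=1/N$. The client-blind design with budget $R$ has risk $(1+o(1))\mathcal V^*$ in each of the following cases:*

- *all budgets equal $R$, and $\max_{i,l}q_{il}\to0$;*
- *the norms do not depend on the client, a fixed positive fraction of the clients have the minimum budget $R$, and $N\to\infty$.*

### 4.2 Layer Selection Strategy

We now treat an arbitrary norm matrix. Give each layer a base rate $b_l$, and each client an additional rate $x_{il}$ on that layer. With the convention $0/0=0$, consider the convex program
$$
\text{(P2)}\qquad
\begin{aligned}
\mathrm{OPT}_2=\min_{b,x\ge0}\quad&\sum_{i,l}\frac{a_{il}^2}{b_l+x_{il}}\\
\text{s.t.}\quad& b_l+x_{il}\le1,\qquad \sum_l b_l\le R,\\
&\sum_l x_{il}\le R\ \ \text{for all }i,\qquad \sum_{i,l}x_{il}^2\le R .
\end{aligned}
$$
Without the last constraint, its value is within a factor of two of the usual importance-sampling program. The last constraint is the price of the aggregation rule. A client selected with probability $x$ keeps expected weight $1/N$ by appearing in groups of size $Nx$, and these groups consume $Nx^2$ assignments on average.

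**Algorithm 1: Unbiased layer selection with random group sizes**

*Input:* a solution $(b,x)$ of (P2). Set $m=\lfloor N/4\rfloor$.

1. For each layer, compute
$$
c_l=\min\Big\{1,\max\Big\{b_l,\sum_i x_{il}^2\Big\}\Big\},\qquad n_l=\lfloor mc_l/8\rfloor+1,
$$
$$
O_l=\{i:\ x_{il}>c_l,\ \lfloor mx_{il}/2\rfloor>n_l\}.
$$
Put $n_{il}=\lfloor mx_{il}/2\rfloor$ for $i\in O_l$, and $n_{il}=n_l$ otherwise.
2. Draw a uniform set $A$ of $2m$ clients.
3. Choose at most one *leader* per layer. Given $A$, client $i\in A\cap O_l$ leads layer $l$ with probability $n_{il}/(2m)$, and no other client leads it. Ensure that no client leads more than $R$ layers, and that the chosen values $n_{il}$ sum to at most $mR/2$ (Appendix A.3).
4. Complete $S_l$ to size $n_{il}$ if its leader is $i$, and to size $n_l$ if it has no leader. Draw the added clients from outside $A\cup O_l$, with equal marginal probabilities, by dependent rounding (Lemma A.3).

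**Theorem 4.7.** *Under Assumption 4.2 with $NR\ge20L$, every norm matrix satisfies*
$$
\tfrac1{18}\,\mathrm{OPT}_2\ \le\ \mathcal V^*_{\rm unb}\ \le\ 321\,\mathrm{OPT}_2 .
$$
*Algorithm 1 runs in polynomial time, respects every budget in every outcome, is unbiased, and has $\mathbb E[\mathcal E]\le320\,\mathrm{OPT}_2$.*

For sparse gradients only the quadratic constraint matters, and the leading constant can be found exactly.

**Theorem 4.8** (The $4/3$ law). *Under Assumption 4.2, fix finitely many clients, each with nonzero norm on at most $R$ layers. Let all other clients have zero gradient. Put*
$$
F=\frac{\big(\sum_{i,l}a_{il}^{4/3}\big)^{3/2}}{\sqrt R},\qquad
\bar x_{il}=\frac{\sqrt R\,a_{il}^{2/3}}{\big(\sum_{j,l'}a_{jl'}^{4/3}\big)^{1/2}},\qquad
\delta=\max_l\sum_i\bar x_{il}.
$$
*If $\delta<1$, then as $N\to\infty$,*
$$
1-\delta\ \le\ \mathcal V^*_{\rm unb}/F\ \le\ \delta+(1-\delta)^{-1/2}+o(1).
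$$

If each layer has a bounded number of nonzero norms, all of comparable size, then $\delta=O(\sqrt{R/L})$. Both bounds then tend to one as $L/R$ grows.

**Corollary 4.9.** *In the setting of Theorem 4.7, run Algorithm 1 in every epoch, using the gradients whose norms were reported. Let $f$ be $\gamma$-smooth and bounded below by $f^*$. Suppose that, given the past, $\bar g^t$ has mean $\nabla f(\theta^t)$ and variance at most $\sigma^2$. For a learning rate $\eta\le1/\gamma$,*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2
\le\frac{2(f(\theta^0)-f^*)}{\eta T}
+\gamma\eta\Big(\sigma^2+\frac{320}{T}\sum_{t<T}\mathbb E\,\mathrm{OPT}_2^t\Big).
$$

The selection error is multiplied by $\eta$, so it acts as variance rather than as an error floor.

Finally, we drop unbiasedness. Over thresholds $\rho_l\ge0$ and rates $b_l\in[0,1]$ with $\sum_lb_l\le R$, define
$$
\text{(P3)}\qquad
\mathrm{OPT}_3=\min\ \sum_l\bigg[\Big(\sum_{i:\,a_{il}>\rho_l}a_{il}\Big)^2+\frac1{b_l}\sum_{i:\,a_{il}\le\rho_l}a_{il}^2\bigg].
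$$

**Theorem 4.10.** *Under Assumption 4.2 with $NR\ge4L$, every norm matrix satisfies*
$$
\tfrac1{77}\,\mathrm{OPT}_3\ \le\ \mathcal V^*\ \le\ 17\,\mathrm{OPT}_3 .
$$
*The upper bound holds for a design that never assigns layer $l$ to a client with $a_{il}>\rho_l$.*

Within a layer, this reverses the preference for large local norms in Problem (P1).

## 5 Comparisons

Table 1 evaluates our formulas for $L=32$. Each entry is the *equivalent budget* $B$ defined by $\mathcal V=\Phi(B)$, so larger is better. The last column changes the aggregation rule. If clients choose layers independently of one another with probabilities $\pi_{il}$, the weights $\alpha_i/\pi_{il}$ give risk $\sum_{i,l}a_{il}^2/\pi_{il}$.

| Instance | Client-blind | Best unbiased design | Importance weights |
|---|---|---|---|
| Teams of $k=1$, $R=2$ | $2$ | $8$ | $32$ |
| Teams of $k=16$, $R=2$ | $2$ | $\le3.15$ | $32$ |
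| Teams of $k=256$, $R=2$ | $2$ | $\le2.12$ | $32$ |
| Equal norms; 100 clients with budget 2, and 900 with budget 32 | $\ge1.96$ | $\le2.58$ | $12.8$ |

*Table 1: Equivalent budgets. The first three rows use the instances of Theorem 4.4(b) with $N\to\infty$.*

**Deterministic strategies.** Under Assumption 4.2 with all norms equal to $r$, a deterministic selection has worst-case error at least $r^2(1-|S_l|/N)^2$ on layer $l$. Its risk is therefore at least $NQ(1-R/L)^2$, compared with about $QL/R$ for the client-blind design. This applies to every solution of Problem (P1).

**Further discussions.** Our lower bounds concern the worst-case error in one epoch. They do not rule out gains from knowledge of gradient directions or from cancellation across epochs. Theorems 4.7, 4.8 and 4.10 assume equal data sizes and budgets, and we have not optimized the constants in Theorems 4.7 and 4.10. We report no experiments.

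## 6 Conclusions

We have determined how much layer selection can gain from gradient norms when each layer is averaged over the clients that trained it. Without bias, the individual reports are worth at most an increase of the budget to $\sqrt{RL}$, and random group sizes attain this value. When many clients share each layer's gradient, the layer totals already give an asymptotically optimal strategy. A larger worst-case gain in that regime requires more information or a different aggregation rule.

## A Risk Analysis: Full Proofs

### A.1 Useful Lemmas

The supremum in the risk separates over layers. Thus $\mathcal V=\sum_lv_l$, where $v_l$ is $Q_l$ plus the worst-case expected error on layer $l$. Put $u_l=v_l/Q_l\ge1$ and $p_l=1/u_l$. Then
$$
\mathcal V=\sum_l Q_l/p_l\ \ge\ \Phi\Big(\sum_lp_l\Big). \tag{2}
$$
When a layer is fixed, we drop its index except in $Q_l$, and write
$$
s=\sum_{i\in S}\alpha_i,\qquad X_i=\frac{w_i}{\alpha_i}=\frac{\mathbf 1\{i\in S\}}s,\qquad Z=\sum_iq_iX_i .
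$$
Note that $\sum_iq_iX_i^2=Z/s$. These ratios are zero when $S$ is empty. An unbiased design has $\mathbb EX_i=1$, and $S$ is nonempty almost surely because $\mathbb E\sum_iw_i=1$.

**Lemma A.1.** *For every design and all real numbers $|c_i|\le a_i$,*
$$
\mathbb E\Big(\sum_ic_i(X_i-1)\Big)^2\le v-Q_l,
\qquad
\sum_ia_i^2\,\mathbb E(X_i-1)^2\le v-Q_l. \tag{3}
$$
*In particular, an unbiased design has $\sum_ia_i^2\mathbb EX_i^2\le v$. For every design and every probability vector $y$ with $ky_i^2\le q_i$,*
$$
\mathbb E\Big(\sum_iy_iX_i-1\Big)^2\le (u-1)/k. \tag{4}
$$

*Proof.* The expected error is convex in each $g_i$, so its supremum is unchanged if we allow $\|g_i\|\le r_i$. Taking $\alpha_ig_i=c_ie$ for a unit vector $e$ gives the first inequality. Averaging over independent signs $c_i=\pm a_i$ gives the second. Taking $c_i=\sqrt{kQ_l}\,y_i$ gives (4). ∎

**Lemma A.2.** *For an unbiased design and any set $O$ of clients,*
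$$
\mathbb E\Big(\sum_{i\in O}a_iX_i\Big)^2\ge\Big(\sum_{i\in O}a_i^{4/3}\Big)^{3/2}(\mathbb Es)^{-1/2}.
$$

*Proof.* Let $Y=\sum_Oa_iX_i$. Since $X_i=s^{1/3}X_i^{4/3}$, Hölder's inequality gives
$$
\sum_Oa_i^{4/3}=\mathbb E\Big[s^{1/3}\sum_O(a_iX_i)^{4/3}\Big]
\le\mathbb E[s^{1/3}Y^{4/3}]\le(\mathbb Es)^{1/3}(\mathbb EY^2)^{2/3}.\qquad∎
$$

**Lemma A.3** (Gandhi et al., 2006). *A matrix with entries in $[0,1]$ can be rounded in polynomial time to a random binary matrix with the same mean. Every row and column sum is rounded to its floor or ceiling, and distinct entries of a row or column have nonpositive covariance.*

If a column sum is an integer, the covariance matrix $\Sigma$ of that column has zero row sums. Then $2\operatorname{diag}\Sigma-\Sigma$ is diagonally dominant, so
$$
\Sigma\preceq2\operatorname{diag}\Sigma. \tag{5}
$$

We also use *cyclic filling*. Place $M$ clients on a circle in uniformly random order, and give the layers consecutive arcs of lengths $n_l\le M$. Each arc is a uniform subset. If $\sum_ln_l\le MR$, no client receives more than $R$ layers.

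For the last lemma, adopt Assumption 4.2. Fix $K$ *active* clients and let the other $N-K$ be *idle*, with zero gradient. Put $I_l=\{i:r_{il}>0\}$. A *plan* is a finitely supported random choice of sets $T_l\subseteq I_l$ and numbers $\sigma_l\in(0,1]$ such that:

- each client belongs to at most $R$ of the sets;
- $\sum_{l:T_l\ne\emptyset}\sigma_l\le R$ in every outcome;
- $\xi_{il}=\mathbf 1\{i\in T_l\}/\sigma_l$ has mean one for $i\in I_l$.

**Lemma A.4.** *For every plan there are unbiased designs, for all large $N$, with $\mathbb EX_{il}X_{jl}\to\mathbb E\xi_{il}\xi_{jl}$ for all $i,j\in I_l$.*

*Proof.* With probability $KL/N$, choose a uniform pair $(i,l)$ with $i$ active, and set $S_l=\{i\}$ if $i\notin I_l$.

With the remaining probability, draw the plan. For each nonempty $T_l$, put $n_l=\lfloor\sigma_l(N-KL-L)\rfloor$. With probability $n_l/(\sigma_l(N-KL))$, let $S_l$ consist of $T_l$ and $n_l-|T_l|$ idle clients.

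In both cases, give one idle client to every layer still unassigned. At most $R(N-KL-L)+L\le R(N-K)$ idle places are needed, so cyclic filling supplies them.

Every active client has expected weight $1/N$ on every layer. The idle clients share the remainder equally by symmetry, so the design is unbiased. Finally,
$$
\mathbb EX_{il}X_{jl}=\mathbb E\big[\mathbf 1\{i,j\in T_l\}\,N/(\sigma_ln_l)\big]\to\mathbb E\xi_{il}\xi_{jl}.\qquad∎
$$

### A.2 Limits of Client-Specific Selection

**Proof of Proposition 4.1.** We use the polynomial argument of Halmos (1946). Fix a layer and a list of reports with positive norms. Call the distinct reports *types*, and draw type $j$ with probability $P_j>0$. Let $c_j(P)$ be the expected weight of participant 1 given that its type is $j$.

Choose small numbers $t_j$ with $\sum_jP_jt_j=0$. Give type $j$ the gradient $\pm r_je$, with the sign biased so that the mean is $t_je$. Use fair signs on the other layers. The population has mean zero, and the expected update on this layer is $N\sum_jP_jc_j(P)t_j\,e$.

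This vanishes for all such $t$, so $c_j(P)$ does not depend on $j$. The weights sum to one, so symmetry gives $c_j(P)=1/N$. Hence $c_j(P)=(\sum_hP_h)^{N-1}/N$ as homogeneous polynomials. Each coefficient on the left is a multinomial coefficient times the expected weight for one multiset of the other reports. All these weights therefore equal $1/N$. ∎

**Proof of Lemma 4.3.** Take $p$ attaining $\Phi(R-L/N)$, and use cyclic filling with $n_l=\lceil Np_l\rceil$. The variance formula for sampling without replacement gives
$$
v_l\le Q_l+\frac{N-n_l}{n_l(N-1)}\,NQ_l\le\frac N{N-1}\,\frac{Q_l}{p_l}.\qquad∎
$$

**Proof of Theorem 4.4(a).** Let $\beta_l=\mathbb Es_l$. The budgets imply $\sum_l\beta_l\le R$. Hölder's inequality and Lemma A.1, with $y=q$, give
$$
1=(\mathbb EZ)^3\le\mathbb E[Z/s]\ \mathbb E[s]\ \mathbb E[Z^2]
\le u\beta\Big(1+\frac{u-1}k\Big). \tag{6}
$$
Equivalently, $\beta_l\ge\psi(p_l)$, where
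$$
\psi(p)=\frac{p^2}{p+(1-p)/k}.
$$
This function is strictly increasing on $[0,1]$. It is convex, being a square divided by a positive affine function. Jensen's inequality and (1) yield
$$
\psi\Big(\frac1L\sum_lp_l\Big)\le\frac RL=\psi\Big(\frac{B_k(R)}L\Big).
$$
Thus $\sum_lp_l\le B_k(R)$, and (2) applies. ∎

**Proof of Theorem 4.4(b).** Put $p=B/L$, $h=RL/B$ and $j=1+(k-1)p$. Since $R\le B\le L$, we have $h\le L$ and $j\le k$. Equation (1) says that $B^2=RLj/k$.

Choose $h$ layers uniformly. For each, let $T_l$ be a uniform $j$-subset of its team. Leave the other sets empty, and put $\sigma_l=p$. This is a plan, because $hp=R$ and $\mathbb E\xi_{il}=hj/(Lkp)=1$.

Moreover, $\mathbb E\xi_{il}^2=1/p$, and distinct teammates satisfy $\mathbb E\xi_{il}\xi_{i'l}=(j-1)/((k-1)p)=1$. Each team therefore has covariance matrix $(1/p-1)I$. Lemma A.4 gives $\mathcal V/Q\to1/p=\Phi(B)/Q$, which matches (a). ∎

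**Proof of Theorem 4.4(c).** Let $W$ be the set of $\phi N$ weak clients, and put $Y=|W|^{-1}\sum_WX_i$. The numbers $\beta_l=\mathbb E[s_lY_l]=\mathbb E|S_l\cap W|/|W|$ sum to at most $R$. Here $Z=1$, so $\mathbb E[1/s]\le u$.

All $a_i$ have a common value $a$, with $Q_l=Na^2$. Apply (3) with $c_i=a$ on $W$ and $c_i=-a$ elsewhere. Since $\sum_ic_iX_i=aN(2\phi Y-1)$, we get $\operatorname{Var}Y\le(u-1)/(4\phi^2N)$.

Hölder's inequality $1\le\mathbb E[1/s]\,\mathbb E[sY]\,\mathbb E[Y^2]$ now gives the outer inequality of (6) with $k=4\phi^2N$. We conclude as in (a). ∎

**Proof of Theorem 4.5.** Put $Y=\sum_i\nu_iX_i$ and $\varepsilon=\sqrt{u/k}$. The numbers $\beta_l=\mathbb E[s_lY_l]=\sum_i\nu_i\Pr(i\in S_l)$ are at most one and sum to at most $R_\nu$.

By (4), $\mathbb E|Z-1|\le\varepsilon$. If $\nu=\alpha$, then $\sqrt{ZY}=\sqrt Z\ge1-|Z-1|$. Otherwise (4) also gives $\mathbb E|Y-1|\le\varepsilon$, and $\sqrt{ZY}\ge1-|Z-1|-|Y-1|$. In both cases $\mathbb E\sqrt{ZY}\ge1-2\varepsilon$. By (3),
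$$
\mathbb E[Z/s]=\sum_iq_i\mathbb E(X_i-1)^2+2\mathbb EZ-1\le u+2\varepsilon.
$$
Using $t^2\ge2t-1$ and Cauchy–Schwarz,
$$
1-4\varepsilon\le\big(\mathbb E\sqrt{ZY}\big)^2\le(u+2\varepsilon)\beta\le u\beta+2\varepsilon.
$$
Dividing by $u$ gives $p_l\le\beta_l+6\sqrt{p_l/k}$. Hence $P=\sum_lp_l$ satisfies $P\le R_\nu+6\sqrt{LP/k}$, and so $\sqrt P\le\sqrt{R_\nu}+6\sqrt{L/k}$. Apply (2). ∎

**Proof of Corollary 4.6.** In the first case, take $\nu=\alpha$ and $k=1/\max q_{il}\le N$. In the second, take $\nu$ uniform on the $\phi N$ weak clients and $k=\phi^2N$. Combine Theorem 4.5, Lemma 4.3 and the continuity of $\Phi$. ∎

### A.3 Analysis of the Unbiased Strategy

**Proof of Theorem 4.7: lower bound.** Given an unbiased design, put $b_l=\mathbb Es_l$ and $\pi_{il}=\Pr(i\in S_l)$. Then $\sum_lb_l\le R$ and $\sum_l\pi_{il}\le R$. Fix a layer and define
$$
O=\{i:\ a_i>0,\ \mathbb E[X_i\mathbf 1\{s>8b\}]\ge1/2\}.
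$$
If $i\notin O$ and $a_i>0$, then $\mathbb EX_i^2=\mathbb E[X_i/s]\ge1/(16b)$.

Let $Y=\sum_Oa_iX_i$. Markov's inequality gives $\Pr(s>8b)\le1/8$, so
$$
\tfrac12\mathbb EY\le\mathbb E[Y\mathbf 1\{s>8b\}]\le\sqrt{\mathbb EY^2/8}.
$$
Therefore $\mathbb EY^2\le2\operatorname{Var}Y\le2v$, by (3). For $i\in O$, set
$$
\tilde x_i=a_i^{2/3}\Big(b\Big/\sum_{j\in O}a_j^{4/3}\Big)^{1/2},
\qquad x_i=\min\{\tilde x_i,\pi_i,1-b\}.
$$
Set $x_i=0$ elsewhere. Since $\sum_ix_i^2\le b$ on each layer, $(b,x)$ is feasible for (P2).

Lemma A.2 gives $\sum_Oa_i^2/\tilde x_i\le2v$. For $i\in O$ we have $b+x_i\ge\min\{\tilde x_i,\pi_i\}$, and Cauchy–Schwarz gives $1/\pi_i\le\mathbb EX_i^2$. Hence
$$
\sum_i\frac{a_i^2}{b+x_i}\le16\sum_ia_i^2\mathbb EX_i^2+2v\le18v.
$$
Summing over layers proves the bound. ∎

**Proof of Theorem 4.7: upper bound.**

*Group sizes.* Since $R\le L$, we have $N\ge20$. Thus $m\ge N/5$ and $mR\ge4L$. From $\sum_lc_l\le2R$ we obtain $\sum_ln_l\le mR/2$, and clearly $n_l\le m$.

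If $O_l$ is nonempty, then $c_l<1$, and so $\sum_{O_l}x_{il}\le\sum_ix_{il}^2/c_l\le1$. Together with the constraints of (P2), this gives
$$
\sum_{i\in O_l}n_{il}\le\frac m2,\qquad
\sum_{l:\,i\in O_l}n_{il}\le\frac{mR}2,\qquad
\sum_l\sum_{i\in O_l}n_{il}^2\le\frac{m^2R}4. \tag{7}
$$
If $x_{il}\le c_l$, then $n_{il}\ge mc_l/8$. Otherwise $n_{il}\ge\max\{1,\lfloor mx_{il}/2\rfloor\}\ge mx_{il}/4$. As $b_l\le c_l$, both cases give
$$
n_{il}\ge m(b_l+x_{il})/16. \tag{8}
$$

*Choosing the leaders.* Given $A$, join client $i\in A\cap O_l$ to layer $l$ by $n_{il}$ parallel edges, each of size $n_{il}$. By (7), we can split every client into $R$ copies so that this bipartite multigraph has maximum degree at most $m$. König's edge-coloring theorem partitions it into $m$ matchings.

Pack each matching into bins of capacity $mR/2$, opening a new bin whenever the next edge does not fit. Every edge fits in an empty bin, by (7). Two consecutive bins together exceed the capacity, so a matching of total size $D$ uses at most $1+4D/(mR)$ bins. By the last inequality of (7), there are at most $2m$ bins in all.

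Add empty bins to reach exactly $2m$, and let a uniformly chosen bin specify the leaders. Parallel edges lie in different bins, so this implements Step 3.

*Completing the groups.* The pool $C_l=[N]\setminus(A\cup O_l)$ has at least $m$ clients. Layer $l$ needs $e_l\le m$ of them, and $\sum_le_l\le mR/2+mR/2=mR$. Form the matrix with entry $e_l/|C_l|$ for $j\in C_l$ and zero otherwise. Its column sums are the integers $e_l$, and its row sums are at most $R$. Lemma A.3 completes all groups within budget, since no leader belongs to a pool. Every step takes polynomial time.

*Unbiasedness.* Fix $l$ and let $J=[N]\setminus O_l$. A client $i\in O_l$ leads with probability $n_{il}/N$ and then has weight $1/n_{il}$. Thus $\mathbb Ew_i=1/N$.

For $j\in J$, the mean of $w_j$ given Steps 2 and 3 is
$$
\mu_j=\omega\,\frac{\mathbf 1\{j\in C_l\}}{|C_l|},\qquad \omega=1-\sum_{i\in O_l}w_i.
$$
It depends only on $A$ and the leader of layer $l$, whose joint law is invariant under permutations of $J$. Hence $(\mu_j)_{j\in J}$ is exchangeable. Since $\mathbb E\omega=|J|/N$, we get $\mathbb Ew_j=1/N$.

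*Variance.* Put $\zeta=1/(Nn_l)$. The group always has at least $n_l$ members, so $\mathbb Ew_j^2\le\zeta$. By (5), the expected conditional covariance of $(w_j)_{j\in J}$ is at most $2\zeta I$.

By exchangeability, the covariance matrix of $\mu$ has only the eigenvalues
$$
\mathbb E\mu_j^2-\mathbb E\mu_j\mu_{j'}\le\zeta
\qquad\text{and}\qquad
\frac{\operatorname{Var}\omega}{|J|}\le\frac1{|J|}\sum_{i\in O_l}\frac1{Nn_{il}}\le\zeta,
$$
where $j\ne j'$ and we used $|O_l|\le|J|$. Thus $\operatorname{Cov}((w_j)_{j\in J})\preceq3\zeta I$.

Let $D_O$ and $D_J$ be the sums of $r_{il}^2/(Nn_{il})$ over $O_l$ and $J$. The contribution of $J$ to the update has variance at most $3D_J$. The contribution of $O_l$ has second moment $D_O$, because there is at most one leader. By (8), the expected error on the layer is at most
$$
\big(\sqrt{D_O}+\sqrt{3D_J}\big)^2\le4(D_O+D_J)
=4N\sum_i\frac{a_{il}^2}{n_{il}}
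\le320\sum_i\frac{a_{il}^2}{b_l+x_{il}}.
$$
Sum over layers and use $Q\le\mathrm{OPT}_2$. ∎

**Proof of Theorem 4.8.** We have $F=\sum_{i,l}a_{il}^2/\bar x_{il}$, so Cauchy–Schwarz gives
$$
Q\le\sum_l\Big(\sum_ia_{il}\Big)^2\le\delta F. \tag{9}
$$
For an unbiased design, put $A_l=\sum_ia_{il}^{4/3}$ and $b_l=\mathbb Es_l$. Lemmas A.1 and A.2 give
$$
\mathcal V\ge\sum_lA_l^{3/2}b_l^{-1/2}-\sum_l\Big(\sum_ia_{il}\Big)^2\ge F-\delta F.
$$
The last step uses Hölder's inequality, $\sum_lb_l\le R$ and (9).

For the upper bound, put $x=\sqrt{1-\delta}\,\bar x$. Following Shmoys & Tardos (1993), lay intervals of lengths $x_{il}$ on a line in decreasing order of length, and cut the line into unit slots. The matrix of overlaps between layers and slots has row and column sums at most one. Round it to a matching by Lemma A.3. For a matched layer and slot, choose one of that layer's intervals with probability proportional to its overlap with the slot.

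Pair $(i,l)$ is chosen with probability $x_{il}$. When it is, set $T_l=\{i\}$ and $\sigma_l=x_{il}$; unmatched layers have $T_l=\emptyset$. The length chosen in any slot after the first is at most the overlap-weighted mean length in the preceding slot. The chosen lengths therefore sum to at most
$$
\max_{i,l}x_{il}+\sum_{i,l}x_{il}^2\le\delta+(1-\delta)R\le R.
$$
Each client has at most $R$ nonzero norms, so this is a plan. It has $\mathbb E\xi_{il}^2=1/x_{il}$ and $\xi_{il}\xi_{jl}=0$ for $i\ne j$. By Lemma A.4, the second moment of the update is at most $(1+o(1))F/\sqrt{1-\delta}$, uniformly over gradient directions. This bounds its variance, and (9) bounds $Q$. ∎

**Proof of Corollary 4.9.** Given the past, the update has mean $\nabla f(\theta^t)$. Its expected squared deviation from this mean is at most $\sigma^2+320\,\mathbb E\,\mathrm{OPT}_2^t$. Smoothness and $\eta\le1/\gamma$ give
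$$
\mathbb Ef(\theta^{t+1})\le\mathbb Ef(\theta^t)-\frac\eta2\mathbb E\|\nabla f(\theta^t)\|^2
+\frac{\gamma\eta^2}2\big(\sigma^2+320\,\mathbb E\,\mathrm{OPT}_2^t\big).
$$
Sum over $t$ and rearrange. ∎

### A.4 Analysis of the Biased Strategy

**Proof of Theorem 4.10: lower bound.** Given any design, put $b_l=\mathbb Es_l$ and fix a layer. If $b=0$, then $v\ge(\sum_ia_i)^2$, and we take $\rho=0$.

Otherwise the event $G=\{s\le2b\}$ has probability at least $1/2$. Let $O=\{i:\mathbb E[X_i\mid G]<1/2\}$ and $M=\sum_Oa_i$. By (3),
$$
M/2\le\Big|\mathbb E\Big[\sum_Oa_i(X_i-1)\Bigm|G\Big]\Big|\le\sqrt{2v},
$$
so $M\le3\sqrt v$. For $i\notin O$ we have $\mathbb EX_i^2\ge1/(8b)$. Since $X_i^2\le2(X_i-1)^2+2$, (3) gives $\sum_ia_i^2\mathbb EX_i^2\le2v$. Hence $\sum_{i\notin O}a_i^2\le16bv$.

With $\rho=4b\sqrt v$,
$$
\sum_{a_i>\rho}a_i\le M+\frac{16bv}\rho\le7\sqrt v,
\qquad
\frac1b\sum_{a_i\le\rho}a_i^2\le16v+\frac{\rho M}b\le28v.
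$$
The layer therefore contributes at most $77v$ to (P3). ∎

**Proof of Theorem 4.10: upper bound.** Take a solution of (P3). For each layer let $H=\{i:a_i>\rho\}$, $J=[N]\setminus H$ and $M=\sum_Ha_i$.

If $|H|\ge N/2$, leave the layer unselected. Its error is at most $(\sum_ia_i)^2\le4M^2$.

Otherwise select $n=\lfloor Nb/4\rfloor+1\le|J|$ clients from $J$, with marginal probabilities $n/|J|\le b/2+2/N$. Each client's total over layers is at most $R/2+2L/N\le R$, so Lemma A.3 realizes these choices jointly.

Since $H$ contains the largest norms, the bias has norm at most
$$
M+\frac{|H|}{|J|}\sum_Ja_i\le2M.
$$
By (5), the variance is at most $2\sum_Jr_i^2/(|J|n)\le16\sum_Ja_i^2/b$.

In both cases $Q_l\le M^2+\sum_Ja_i^2/b$. Adding these bounds over layers gives $\mathcal V\le17\,\mathrm{OPT}_3$. ∎
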